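\documentclass{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\deff}{d_{\mathrm{eff}}}

\title{A Short Convergence Proof for the Randomized Nystr\"om Preconditioned Interior Point-Proximal Method of Multipliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nys-IP-PMM, due to Chu, Santos, and Udell, is a regularized interior point method for separable convex quadratic programs. It computes its search directions by Nystr\"om preconditioned conjugate gradients. We give a short, self-contained proof of its convergence theorem. The outer iteration is analyzed by applying one monotonicity inequality three times, and the preconditioner by a net argument and a scalar Chernoff bound. For the same algorithm and under the same assumptions, the proof lowers the number of outer iterations from $O(n^4\log\frac1\epsilon)$ to $O(n^2\log\frac1\epsilon)$ and permits a smaller sketch.
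\end{abstract}

\section{Introduction}

An interior point method (IPM) that solves its Newton systems iteratively needs two guarantees. The outer iteration must tolerate errors in the search direction, and the inner solver must make those errors small quickly. Chu, Santos, and Udell \cite{CSU} give both for Nys-IP-PMM. This method runs the interior point-proximal method of multipliers (IP-PMM) \cite{PG21} with the randomized Nystr\"om preconditioned conjugate gradient (PCG) method \cite{FTU} as its inner solver. It applies to the pair of quadratic programs (QPs)
\begin{equation*}
\begin{array}{rll}
\text{(P):} & \text{minimize} & \tfrac12 x^TQx+c^Tx\\
 & \text{subject to} & Ax=b,\ x\ge0;
\end{array}
\qquad
\begin{array}{rll}
\text{(D):} & \text{maximize} & b^Ty-\tfrac12 x^TQx\\
 & \text{subject to} & A^Ty+z=Qx+c,\ z\ge0,
\end{array}
\end{equation*}
with $A\in\R^{m\times n}$ and $Q\succeq0$ diagonal. Their main result \cite[Thm.~4.1]{CSU} says that the duality measure falls below $\epsilon$ in $O(n^4\log\frac1\epsilon)$ iterations. It also says that, with probability at least $0.9$, each of these iterations needs only $O(\log\frac n\epsilon)$ PCG steps.

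\paragraph{Contributions}
We prove this theorem from first principles, with $n^2$ in place of $n^4$ (Theorem~\ref{thm:main}). Beyond linear algebra and elementary probability, the only result we quote is the textbook convergence rate \eqref{eq:cg} of conjugate gradients.

The main simplification is to let the proximal term bound the search direction. The optimality residual is a monotone map, and IP-PMM adds $\mu$ times the identity to it, where $\mu$ is the duality measure. The right-hand side of the Newton system is also proportional to $\mu$. Taking the inner product of the system with its solution therefore bounds the direction uniformly in $\mu$. No proximal subproblem has to be solved or even defined.

\paragraph{Comparison to other analyses of IP-PMM}
The proof in \cite{CSU} is the only one we know. It imports Lemmas 1--4 of Pougkakiotis and Gondzio \cite{PG21}, adapts their Lemmas 5--6 along the lines of \cite{PG22}, and quotes the PCG guarantee of Zhao et al.\ \cite{ZFU}. That route constructs and bounds two auxiliary points, an exact solution of the proximal subproblem and a solution of a perturbed centering system. It then compares the iterate and the direction with both. Table~\ref{tab:compare} lists the differences.

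\begin{table}[ht]
\centering
\caption{Two proofs of convergence for Nys-IP-PMM}
\label{tab:compare}
\begin{tabular}{rcc}
\toprule
 & Chu et al.\ \cite{CSU} & This paper\\
\midrule
Auxiliary nonlinear systems & two & none\\
Imported analysis of IP-PMM & \cite[Lemmas 1--6]{PG21} & none\\
Imported analysis of the preconditioner & \cite[Cor.~4.2]{ZFU} & none\\
Bound on $\|(\Delta x,\Delta y)\|_2$ & $O(n^3)$ & $O(n)$\\
Outer iterations & $O(n^4\log\frac1\epsilon)$ & $O(n^2\log\frac1\epsilon)$\\
\bottomrule
\end{tabular}
\end{table}

Several of our ingredients are known. Lemma~\ref{lem:center} is the classical boundedness argument for infeasible IPMs \cite{Zhang}, \cite[Chap.~6]{Wright}, in the presence of the seminorm of Mizuno and Jarre \cite{MJ}. Lemma~\ref{lem:step} follows the pattern of \cite[Lemma 6]{PG21} and \cite[Lemma A.2]{CSU}. Regularization has been used to bound Newton directions by Armand and Benoist \cite{AB} and, for a subproblem with fixed regularization, by Cipolla et al.\ \cite{CGZ}. Other path-following methods built on regularized equations are studied in \cite{ZTZ,Laude,CSO}. Lemma~\ref{lem:nys} is a version of \cite[Thm.~4.1]{ZFU} with a worse condition number ($132$ rather than $8$) and an elementary proof. That proof combines the splitting of the spectrum used by Halko et al.\ \cite{HMT}, a standard net argument \cite[Chap.~4]{Vershynin}, and the reduction from condition number to approximation error of Frangella et al.\ \cite{FTU}.

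\paragraph{Organization}
Section~\ref{sec:background} recalls the optimality conditions and the preconditioner. Section~\ref{sec:inexact} defines inexact IP-PMM and states its iteration bound, and Section~\ref{sec:nys} states the main theorem. The four lemmas and the remaining proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Notation}
For a point $u=(x,y,z)$ we write $w=(x,y)$ and $\mu=x^Tz/n$. Decorations carry over, so $u^k$ has parts $w^k$ and $z^k$ and duality measure $\mu_k$, and $\Delta w=(\Delta x,\Delta y)$. We put $X=\diag(x)$ and $Z=\diag(z)$, and $\one$ is the all-ones vector. The eigenvalues $\lambda_i(\cdot)$ are in decreasing order, and $\|v\|_M^2=v^TMv$. A \emph{constant}, including one hidden in $O(\cdot)$, depends only on the parameters of Algorithm~\ref{alg:ippmm} (among them $\rho$, as in \cite{CSU}) and the bounds in Assumptions~\ref{as:sol} and~\ref{as:data}. It never depends on $n$, $m$, or $k$. Inside $O(\cdot)$, $\log t$ means $\max\{1,\log t\}$. Arithmetic is exact.

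\section{Background}\label{sec:background}

\subsection{Optimality conditions}
Define the linear map $L$ and the residual $F$, both with values in $\R^{n+m}$, by
\begin{equation*}
Lu=\begin{bmatrix}Qx-A^Ty-z\\ Ax\end{bmatrix},\qquad F(u)=Lu+\begin{bmatrix}c\\-b\end{bmatrix}.
\end{equation*}
A primal-dual solution $u^*$ of (P)--(D) is a point with $F(u^*)=0$, $(x^*,z^*)\ge0$, and $(x^*)^Tz^*=0$. The terms containing $A$ cancel in $w^TLu$, which gives the \emph{monotonicity inequality}
\begin{equation}\label{eq:mono}
w^TLu+x^Tz=x^TQx\ge0\qquad\text{for every }u=(x,y,z).
\end{equation}

\subsection{Preconditioned conjugate gradient}
Let $M$ and $P$ be positive definite, and let $\kappa$ be the condition number of $P^{-1/2}MP^{-1/2}$. When started from zero, PCG for $Mv^\star=\xi$ with preconditioner $P$ terminates finitely, and its iterates satisfy \cite[Chap.~11]{GVL}
\begin{equation}\label{eq:cg}
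\|v^{(t)}-v^\star\|_M\le2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^t\|v^\star\|_M.
\end{equation}

\subsection{Randomized Nystr\"om preconditioners}
Let $N\succeq0$ be $m\times m$, let $\mu>0$, and let $\Omega\in\R^{m\times\ell}$ have independent standard normal entries, where $\ell\le m$. The Nystr\"om approximation of $N$ is
\begin{equation}\label{eq:nysapprox}
\hat N=N\Omega(\Omega^TN\Omega)^\dagger\Omega^TN=N^{1/2}\Pi N^{1/2}\preceq N,
\end{equation}
where $\Pi$ is the orthogonal projector onto the range of $N^{1/2}\Omega$. Write $\hat N=\hat U\hat\Lambda\hat U^T$, where $\hat U$ has $\ell$ orthonormal columns and $\hat\Lambda=\diag(\hat\lambda_1\ge\dots\ge\hat\lambda_\ell)$. The preconditioner of \cite{FTU} for $N+\mu I$ and the effective dimension are
\begin{equation}\label{eq:precond}
P=\frac{\hat U(\hat\Lambda+\mu I)\hat U^T}{\hat\lambda_\ell+\mu}+I-\hat U\hat U^T,
\qquad
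\deff(N,\mu)=\sum_{i=1}^m\frac{\lambda_i(N)}{\lambda_i(N)+\mu}.
\end{equation}
A requested sketch size above $m$ is replaced by $m$. For $\ell=m$, almost surely $\hat N=N$ and $P$ is a multiple of $N+\mu I$.

\section{Inexact IP-PMM for convex QP}\label{sec:inexact}

This section restates \cite[Alg.~3]{CSU} in terms of $F$ and $L$ and gives its iteration bound.

\subsection{Definitions for inexact IP-PMM}

\paragraph{Starting point}
Take $x^0=z^0=\rho\one$ for any fixed $\rho>0$, so that $\mu_0=\rho^2$, and take $y^0$ with $\|y^0\|_\infty=O(1)$. The method also keeps a \emph{proximal center} $p\in\R^{n+m}$, initially $p^0=w^0$.

\paragraph{Neighborhoods}
Fix $C_N>0$ and $\gamma_\A,\gamma_\mu\in(0,1)$. Residuals $r\in\R^{n+m}$ are measured by a seminorm and a norm,
\begin{equation*}
\|r\|_\A=\min_u\{\|(x,z)\|_2: Lu=r\},\qquad
\|r\|_\Nb=\mu_0\max\left\{\frac{\|r\|_2}{C_N},\frac{\|r\|_\A}{\gamma_\A\rho}\right\}.
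\end{equation*}
The regularized residual $R$ and the neighborhood with center $p$ are
\begin{gather*}
R(u,p)=F(u)+\mu\,g(u,p),\qquad\text{where } g(u,p)=w-p-F(u^0)/\mu_0,\\
\Nb(p)=\{u:\ (x,z)>0,\quad x_iz_i\ge\gamma_\mu\mu\ \text{ for all }i,\quad\|R(u,p)\|_\Nb\le\mu\}.
\end{gather*}
Since $R(u^0,w^0)=0$, we have $u^0\in\Nb(w^0)$.

\paragraph{Inexact Newton system}
Given $u$, $p$, and a centering parameter $\sigma$, the direction $\Delta u$ satisfies
\begin{align}
L\Delta u+\mu\Delta w&=-F(u)-\sigma\mu\,g(u,p)+e,\label{eq:newton1}\\
z_i\Delta x_i+x_i\Delta z_i&=\sigma\mu-x_iz_i\qquad(i=1,\dots,n),\label{eq:newton2}
\end{align}
where $e$ is the error left by the linear solver. We write $u(\alpha)=u+\alpha\Delta u$ and denote its duality measure by $\mu(\alpha)$. A stepsize $\alpha\in(0,1]$ is \emph{admissible} if $u(\alpha)\in\Nb(p)$ and $\mu(\alpha)\le(1-0.01\alpha)\mu$.\footnote{If admissible stepsizes exist but their supremum is not admissible, then $\mu=0$ and $F=0$ at the limiting point. That point solves (P)--(D), and the method stops there.}

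\begin{algorithm}[ht]
\caption{Inexact IP-PMM \cite{PG21,CSU}}
\label{alg:ippmm}
\begin{algorithmic}[1]
\Statex \textbf{Parameters:} $0<\sigma_{\min}\le\sigma_{\max}\le\frac12$; \ $C_N,\gamma_\A,\gamma_\mu,\rho,y^0$ as above
\For{$k=0,1,2,\dots$}
\State Pick $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$.
\State Find $\Delta u^k$ from \eqref{eq:newton1}--\eqref{eq:newton2} at $(u^k,p^k)$, with an error that obeys Assumption~\ref{as:err}.
\State Set $u^{k+1}=u^k+\alpha_k\Delta u^k$, where $\alpha_k$ is the largest admissible stepsize.
\State Set $p^{k+1}=w^{k+1}$ if $u^{k+1}\in\Nb(w^{k+1})$, and $p^{k+1}=p^k$ otherwise.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}[translation]
In the notation of \cite[sect.~3.1]{CSU},
\[
p=(\zeta,\lambda),\qquad F(u^0)=(-\bar c,\bar b),\qquad R=\tfrac{\mu}{\mu_0}(-\tilde c,\tilde b),\qquad e=(-\varrho_d,\varrho_p),
\]
and our $\|(r_d,r_p)\|_\A$ is their $\|(r_p,-r_d)\|_\A$. The update test printed in \cite[Alg.~3]{CSU} has the opposite sign on the dual residual. The proof of \cite[Lemma A.2]{CSU} reads that test as $u^{k+1}\in\Nb(w^{k+1})$, and so do we. We omit the stopping test, which only truncates the sequence of iterates.
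\end{remark}

\subsection{Convergence results of inexact IP-PMM on QP}
The hypotheses are those of \cite[Assumptions 3.1--3.3]{CSU}.

\begin{assumption}\label{as:err}
Equation \eqref{eq:newton2} holds exactly, and the error in \eqref{eq:newton1} satisfies $\|e\|_\Nb\le\sigma_{\min}\mu/4$.
\end{assumption}

\begin{assumption}\label{as:sol}
There is a primal-dual solution $u^*$ with $\|u^*\|_\infty\le C^*$.
\end{assumption}

\begin{assumption}\label{as:data}
The matrix $A$ has rank $m$, and its singular values lie in $[C_{\min},C_{\max}]$ with $C_{\min}>0$. Moreover, $\|Q\|_2\le C_Q$ and $\|(c,b)\|_\infty\le C_r$.
\end{assumption}

In particular, $m\le n$. For $r=(r_d,r_p)$, the point with $x=A^\dagger r_p$, $y=0$, and $z=Qx-r_d$ solves $Lu=r$, so $\|r\|_\A=O(\|r\|_2)$. We will use the following consequences without comment:
\begin{equation}\label{eq:basic}
\|r\|_\Nb=O(\|r\|_2),\qquad\|r\|_2=O(\|r\|_\Nb),\qquad\|F(u^0)\|_2+\|w^*\|_2=O(\sqrt n).
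\end{equation}

\begin{theorem}\label{thm:outer}
Under Assumptions~\ref{as:err}--\ref{as:data}, there is a constant $\bar\kappa>0$ such that Algorithm~\ref{alg:ippmm} is well defined and $\alpha_k\ge\bar\kappa/n^2$ for all $k$. Consequently, for $\epsilon\in(0,1)$ and $\mu_0\le C/\epsilon^\omega$, we have $\mu_k\le\epsilon$ whenever
\[
k\ge\frac{n^2}{0.01\bar\kappa}\Big[(1+\omega)\log\frac1\epsilon+\log C\Big].
\]
\end{theorem}

\begin{proof}
Call a pair $(u,p)$ \emph{regular} if $u\in\Nb(p)$, $\mu\le\mu_0$, and $\|p\|_2\le C_pn$, where $C_p$ is the constant of Lemma~\ref{lem:center}. That lemma shows that $(u^0,p^0)$ is regular. Suppose $(u^k,p^k)$ is regular. By Lemma~\ref{lem:step}, the stepsize $\bar\kappa/n^2$ is admissible. Hence $\alpha_k\ge\bar\kappa/n^2$, $u^{k+1}\in\Nb(p^k)$, and $\mu_{k+1}\le(1-0.01\bar\kappa/n^2)\mu_k$. If the center is kept, the new pair is regular. If it is replaced, then $u^{k+1}\in\Nb(w^{k+1})$, and the new pair is regular by Lemma~\ref{lem:center}. By induction, every pair is regular and $\mu_k\le\mu_0\exp(-0.01\bar\kappa k/n^2)$.
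\end{proof}

\subsection{Errors from the normal equations}
Write $(r_d,r_p)=-F(u)-\sigma\mu\,g(u,p)$ and set
\[
D=(Q+X^{-1}Z+\mu I)^{-1},\qquad N=ADA^T,\qquad r'=r_d+\sigma\mu X^{-1}\one-z,\qquad\xi=r_p-ADr'.
\]
Given any $\Delta y$, put $\Delta x=D(A^T\Delta y+r')$ and obtain $\Delta z$ from \eqref{eq:newton2}. Substitution shows that \eqref{eq:newton1} then holds with $e=(0,(N+\mu I)\Delta y-\xi)$. By \eqref{eq:basic}, there is a constant $\tau>0$ such that Assumption~\ref{as:err} holds as soon as
\begin{equation}\label{eq:stop}
\|(N+\mu I)\Delta y-\xi\|_2\le\tau\mu.
\end{equation}

\section{Nystr\"om preconditioned IP-PMM (Nys-IP-PMM)}\label{sec:nys}

As in the analysis of \cite{CSU}, Nys-IP-PMM means Algorithm~\ref{alg:ippmm} with the following inner solver. Iteration $k$ draws a new Gaussian test matrix of sketch size $\ell_k$ and builds the preconditioner \eqref{eq:precond} for $N_k+\mu_kI$. It then runs PCG from zero on $(N_k+\mu_kI)\Delta y=\xi^k$ until \eqref{eq:stop} holds.

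\begin{theorem}\label{thm:main}
Let $\epsilon\in(0,1)$, let Assumptions~\ref{as:sol} and~\ref{as:data} hold, and let $\mu_0\le C/\epsilon^\omega$ for fixed $C,\omega>0$. Suppose that
\begin{equation}\label{eq:sketch}
\ell_k\ge5\,\deff(N_k,\mu_k)+2\log(k+2)+2\qquad\text{for all }k.
\end{equation}
Then Nys-IP-PMM has the following properties.
\begin{enumerate}[(i)]
\item With probability at least $0.9$, simultaneously for all $k$, iteration $k$ takes $O(\log\frac n{\mu_k})$ PCG steps. This is $O(\log\frac n\epsilon)$ as long as $\mu_k>\epsilon$.
\item For every outcome of the sketches, $\mu_k\le\epsilon$ after $O(n^2\log\frac1\epsilon)$ iterations.
\end{enumerate}
On the event in (i), PCG uses $O(n^2\log\frac1\epsilon\log\frac n\epsilon)$ products with $A$ and $A^T$ in total, and the sketches use $O(mn^2\log\frac1\epsilon)$ more.
\end{theorem}

The sketch size required in \cite[Thm.~4.1]{CSU} satisfies
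\[
\ell_k\ge8\Big(\sqrt{\deff(N_k,\mu_k)}+\sqrt{32\log(16(k+2))}\Big)^2\ge8\,\deff(N_k,\mu_k)+256\log(16(k+2)),
\]
which implies \eqref{eq:sketch}. So Theorem~\ref{thm:main} contains that theorem. Since $m\le n$, the total of $O(n^4\log\frac1\epsilon\log\frac n\epsilon)$ products stated there holds even when the sketches are included. Neither count includes the evaluation of $\|\cdot\|_\A$ in lines 4--5 of Algorithm~\ref{alg:ippmm}.

\section{Concluding remarks}
The proximal term, which IP-PMM introduces for numerical stability, also does most of the work in its analysis. The resulting bound has the same order as the classical one for unregularized long-step infeasible IPMs \cite{Zhang,Wright}. We do not claim that the exponent $2$ is sharp. Like \cite[Thm.~4.1]{CSU}, our result does not cover the predictor-corrector implementation of Nys-IP-PMM, which does not enforce the neighborhood.

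\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Lemmas for Theorem~\ref{thm:outer}}
Assumptions~\ref{as:sol} and~\ref{as:data} are in force throughout this subsection. The first lemma bounds every point that can become a center. The proximal term vanishes at such a point, so the argument for unregularized IPMs applies.

\begin{lemma}\label{lem:center}
There is a constant $C_p$ such that $\|w\|_2\le C_pn$ whenever $u\in\Nb(w)$ and $\mu\le\mu_0$.
\end{lemma}

\begin{proof}
Let $\nu=\mu/\mu_0\in(0,1]$. The residual $R(u,w)=F(u)-\nu F(u^0)$ has $2$-norm at most $\nu C_N$ and seminorm at most $\nu\gamma_\A\rho$. By the definition of the seminorm, there is a point $\tilde u$ with
\[
L(\tilde u-u^0)=R(u,w)/\nu,\qquad\|(\tilde x-x^0,\tilde z-z^0)\|_2\le\gamma_\A\rho.
\]
Thus $F(u)=\nu F(\tilde u)$, and all entries of $\tilde x$ and $\tilde z$ lie in $[(1-\gamma_\A)\rho,2\rho]$.

The point $\hat u=\nu\tilde u+(1-\nu)u^*$ satisfies $F(\hat u)=F(u)$. Applying \eqref{eq:mono} to $u-\hat u$ gives $(x-\hat x)^T(z-\hat z)\ge0$. Since $(x^*)^Tz^*=0$, it follows that
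\[
\nu(1-\gamma_\A)\rho\,\|(x,z)\|_1\le\hat z^Tx+\hat x^Tz\le x^Tz+\hat x^T\hat z\le\nu n\rho^2+\nu n(4\rho^2+4\rho C^*).
\]
So $\|(x,z)\|_2\le\|(x,z)\|_1=O(n)$. Finally, the first block of $F(u)$ gives
\[
C_{\min}\|y\|_2\le\|A^Ty\|_2\le\|Qx+c-z\|_2+\|F(u^0)\|_2+C_N=O(n).\qedhere
\]
\end{proof}

\begin{remark}
The induction in the arXiv version of \cite[Lemma 4.2]{PG22} aims at an $O(\sqrt n)$ bound on the centers. As written, it adds $2C_N/\mu_0$ to the bound at each update, so its constant is not uniform in $k$. Lemma~\ref{lem:center} does not involve the number of updates.
\end{remark}

The next lemma is the core of the proof. Recall that $(u,p)$ is regular if $u\in\Nb(p)$, $\mu\le\mu_0$, and $\|p\|_2\le C_pn$. We abbreviate $g=g(u,p)$.

\begin{lemma}\label{lem:direction}
Let $(u,p)$ be regular and $\sigma\in[\sigma_{\min},\frac12]$. If $\Delta u$ satisfies \eqref{eq:newton1}--\eqref{eq:newton2} and Assumption~\ref{as:err}, then
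\[
\|g\|_2=O(n),\qquad\|\Delta w\|_2=O(n),\qquad\sum_{i=1}^n|\Delta x_i\Delta z_i|=O(n^2\mu).
\]
\end{lemma}

\begin{proof}
Put $f=F(u)/\mu$. Since $u\in\Nb(p)$, we have $\|f+g\|_2=O(1)$. By the definition of $g$,
\[
w-w^*=a-f,\qquad\text{where } a=(f+g)+p+F(u^0)/\mu_0-w^*\ \text{ and }\ \|a\|_2=O(n).
\]
Apply \eqref{eq:mono} to $u-u^*$, noting that $L(u-u^*)=\mu f$:
\[
\mu(a-f)^Tf\ge-(x-x^*)^T(z-z^*)\ge-x^Tz=-n\mu.
\]
Hence $\|f\|_2^2\le\|a\|_2\|f\|_2+n$. It follows that $\|f\|_2$ and $\|g\|_2$ are $O(n)$.

Equation \eqref{eq:newton1} now reads $L\Delta u=\mu(h-\Delta w)$, where $h=-f-\sigma g+e/\mu$ has norm $O(n)$. Apply \eqref{eq:mono} to $\Delta u$:
\begin{equation}\label{eq:energy}
2\Delta x^T\Delta z\ge2\mu\,\Delta w^T(\Delta w-h)\ge\mu\|\Delta w\|_2^2-\mu\|h\|_2^2.
\end{equation}
Next use $2|st|+2st\le(s+t)^2$ with $s=z_i\Delta x_i$ and $t=x_i\Delta z_i$. Divide by $x_iz_i$, sum over $i$, and use \eqref{eq:newton2} and $x_iz_i\ge\gamma_\mu\mu$:
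\[
2\sum_i|\Delta x_i\Delta z_i|+2\Delta x^T\Delta z\le\sum_i\frac{(\sigma\mu-x_iz_i)^2}{x_iz_i}\le n\mu\Big(\frac{\sigma^2}{\gamma_\mu}+1-2\sigma\Big)\le\frac{n\mu}{\gamma_\mu}.
\]
Together with \eqref{eq:energy}, this gives
\[
2\sum_i|\Delta x_i\Delta z_i|+\mu\|\Delta w\|_2^2\le\mu\big(n/\gamma_\mu+\|h\|_2^2\big)=O(n^2\mu).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:step}
There is a constant $\bar\kappa\in(0,1)$ such that, under the hypotheses of Lemma~\ref{lem:direction}, every $\alpha\in(0,\bar\kappa/n^2]$ is admissible.
\end{lemma}

\begin{proof}
Let $\beta=\Delta x^T\Delta z/n$ and $\alpha\in(0,1]$. From \eqref{eq:newton2},
\begin{align*}
x_i(\alpha)z_i(\alpha)&=(1-\alpha)x_iz_i+\alpha\sigma\mu+\alpha^2\Delta x_i\Delta z_i,\\
\mu(\alpha)&=(1-\alpha)\mu+\alpha\sigma\mu+\alpha^2\beta.
\end{align*}
Substituting this and \eqref{eq:newton1} into $R(u(\alpha),p)=F(u)+\alpha L\Delta u+\mu(\alpha)(g+\alpha\Delta w)$ yields
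\[
R(u(\alpha),p)=(1-\alpha)R(u,p)+\alpha e+T,\qquad T=\alpha^2\beta g+\alpha(\mu(\alpha)-\mu)\Delta w.
\]
By Lemma~\ref{lem:direction}, $|\beta|=O(n\mu)$, and hence $|\mu(\alpha)-\mu|=O(\alpha n\mu)$. The same lemma then gives a constant $K\ge1$ such that the three second-order terms $\alpha^2|\Delta x_i\Delta z_i|$, $\alpha^2|\beta|$, and $\|T\|_\Nb$ are each at most $K\alpha^2n^2\mu$.

Set $\theta=(1-\gamma_\mu)\sigma_{\min}/4$ and $\bar\kappa=\theta/K$. For $0<\alpha\le\bar\kappa/n^2$, each of the three terms is at most $\alpha\theta\mu$. Using $u\in\Nb(p)$ and Assumption~\ref{as:err}, we obtain
\begin{align*}
\mu-\mu(\alpha)&\ge\alpha\mu\,(1-\sigma-\theta)\ge0.01\alpha\mu,\\
x_i(\alpha)z_i(\alpha)-\gamma_\mu\mu(\alpha)&\ge\alpha\mu\,\big((1-\gamma_\mu)\sigma-2\theta\big)>0,\\
\mu(\alpha)-\|R(u(\alpha),p)\|_\Nb&\ge\alpha\mu\,(\sigma-\sigma_{\min}/4-2\theta)>0.
\end{align*}
The third line gives $\mu(\alpha)>0$, so by the second no product $x_i(\alpha)z_i(\alpha)$ vanishes on this interval. By continuity, $(x(\alpha),z(\alpha))>0$. These are all the conditions for admissibility.
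\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and required lemma}

\begin{lemma}\label{lem:nys}
Let $N\succeq0$ be $m\times m$, let $\mu>0$, and let $d=\deff(N,\mu)$. If $5d<\ell\le m$, then with probability at least $1-3^{5d-\ell}$ the preconditioner \eqref{eq:precond} makes the condition number of $P^{-1/2}(N+\mu I)P^{-1/2}$ at most $132$.
\end{lemma}

\begin{proof}
Let $s_i=\lambda_i(N)/\mu$. Let $H$ be the span of the eigenvectors with $s_i>1$, and put $j=\dim H$ and $S=\sum_{i>j}s_i$. Since $\min\{1,s\}\le2s/(1+s)$, we have $j+S\le2d<\ell$. By \eqref{eq:nysapprox}, the seminorm
\[
\phi(v)=\|(I-\Pi)N^{1/2}v\|_2=\min_{a\in\R^\ell}\|N^{1/2}(v-\Omega a)\|_2
\]
satisfies $\phi(v)^2=v^T(N-\hat N)v$. On $H^\perp$, the choice $a=0$ shows that $\phi(v)\le\sqrt\mu\,\|v\|_2$.

\emph{One vector.} Fix a unit vector $v\in H$. Use an orthonormal basis that starts with $v$, continues with the rest of a basis of $H$, and ends with eigenvectors spanning $H^\perp$. In this basis the rows $\Omega_1,\dots,\Omega_m\in\R^\ell$ of $\Omega$ are still independent standard normal vectors. Let $q$ be the projection of $\Omega_1$ onto the orthogonal complement of $\Omega_2,\dots,\Omega_j$. Then $\|q\|_2^2$ is chi-square with $\ell-j+1$ degrees of freedom.

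For $a=q/\|q\|_2^2$, the first $j$ coordinates of $\Omega a$ are $(1,0,\dots,0)$, which are those of $v$. The others are $\eta_i/\|q\|_2$, where the $\eta_i=\Omega_i^Tq/\|q\|_2$ for $i>j$ are standard normal and independent of one another and of $q$. Thus $\phi(v)^2\le\mu\sum_{i>j}s_i\eta_i^2/\|q\|_2^2$. Markov's inequality and the chi-square moment generating function give
\[
\mathbb P\{\phi(v)^2>16\mu\}\le\mathbb E\exp\Big(\frac14\sum_{i>j}s_i\eta_i^2-4\|q\|_2^2\Big)
=3^{-(\ell-j+1)}\prod_{i>j}\Big(1-\frac{s_i}2\Big)^{-1/2}\le3^{j-\ell}e^{S/2}.
\]
The last step uses $(1-s/2)^{-1}\le1+s\le e^s$ for $s\in[0,1]$.

\emph{All vectors.} By comparing volumes, the unit sphere of $H$ has a $\frac12$-net with at most $5^j$ points (empty if $j=0$). So $\phi\le4\sqrt\mu$ on the whole net, except with probability at most
\[
15^je^{S/2}3^{-\ell}\le15^{2d}3^{-\ell}\le3^{5d-\ell}.
\]
In that case the maximum $\bar\phi$ of $\phi$ on the sphere satisfies $\bar\phi\le4\sqrt\mu+\bar\phi/2$, so $\bar\phi\le8\sqrt\mu$. For $v=v_1+v_2$ with $v_1\in H$ and $v_2\in H^\perp$, we get $\phi(v)\le\sqrt\mu\,(8\|v_1\|_2+\|v_2\|_2)\le\sqrt{65\mu}\,\|v\|_2$. That is, $N-\hat N\preceq65\mu I$.

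\emph{The condition number.} Let $\tilde P=(\hat\lambda_\ell+\mu)P=\hat N+\mu I+\hat\lambda_\ell(I-\hat U\hat U^T)$. Because $\ell>j$, we have $\hat\lambda_\ell\le\lambda_\ell(N)\le\mu$. Therefore
\[
\tfrac12\tilde P\preceq\hat N+\mu I\preceq N+\mu I\preceq66(\hat N+\mu I)\preceq66\tilde P.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Whatever the sketch, PCG reaches \eqref{eq:stop} in finitely many steps, so Assumption~\ref{as:err} holds at every iteration. Theorem~\ref{thm:outer} gives (ii), and its proof shows that every pair $(u^k,p^k)$ is regular.

For (i), let $M_k=N_k+\mu_kI$ and condition on the history before the $k$-th test matrix is drawn. By Lemma~\ref{lem:nys} and \eqref{eq:sketch}, the preconditioned condition number exceeds $132$ with probability at most $\frac19(k+2)^{-2}$. (If $\ell_k\ge m$, it equals $1$ almost surely.) These probabilities sum to $\frac19(\frac{\pi^2}6-1)<0.1$. So with probability at least $0.9$, the condition number is less than $12^2$ for all $k$.

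Let $\Delta y^\star=M_k^{-1}\xi^k$. This is part of the Newton direction with $e=0$, so $\|\Delta y^\star\|_2=O(n)$ by Lemma~\ref{lem:direction}. Also $\|M_k\|_2\le C_{\max}^2/\mu_k+\mu_k=O(1/\mu_k)$. On the event above, \eqref{eq:cg} gives
\[
\|M_k\Delta y^{(t)}-\xi^k\|_2\le\|M_k\|_2^{1/2}\|\Delta y^{(t)}-\Delta y^\star\|_{M_k}
\le2\Big(\frac{11}{13}\Big)^t\|M_k\|_2\|\Delta y^\star\|_2=O\Big(\Big(\frac{11}{13}\Big)^t\frac n{\mu_k}\Big).
\]
Hence \eqref{eq:stop} holds after $t=O(\log\frac n{\mu_k})$ steps, which proves (i).

Finally, a product with $N_k$ costs one product with $A$ and one with $A^T$. Each PCG step needs one product with $N_k$, and each sketch needs at most $m$. Multiplying by the number of iterations in (ii) gives the stated totals.
\end{proof}

\end{document}
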